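\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ddt}{\frac{\dd}{\dd t}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uh}{\hat u}
\newcommand{\xh}{\hat x}
\newcommand{\zh}{\hat z}
\newcommand{\nuh}{\hat\nu}
\newcommand{\tauh}{\hat\tau}
\newcommand{\omh}{\hat\omega}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\mm}{\mathfrak{m}}
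\DeclareMathOperator{\meas}{meas}

\begin{document}

\title[A single flow for singular and constrained arcs]{A single flow for singular and constrained arcs: shooting for control-affine problems with first order state constraints and $C^2$ data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study control-affine problems with $C^2$ data, commuting control fields, control bounds and several first order state constraints. We consider an extremal whose state constraint multiplier has a density, and whose horizon splits into finitely many stages, on each of which the same controls stay at their bounds. Under a linear independence condition and a strengthened generalized Legendre--Clebsch condition, the singular and constrained arcs of a stage are pieces of one Lipschitz flow. This gives a shooting function in which the junction times inside a stage are not unknowns. Under further junction, qualification and second order conditions, the Gauss--Newton method converges locally superlinearly. The contact sets may have infinitely many components, and strict complementarity is not needed. We bound the rate by the sum of two terms and show by examples that each is attained.
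\end{abstract}

\maketitle

\section{Introduction}

This article concerns optimal control problems with dynamics
\[
\dot x_t=f_0(x_t)+\sum_{i=1}^m u_{i,t}f_i(x_t)\quad\text{for a.a. }t\in[0,T],
\]
with bounds on each control, endpoint equality constraints, and first order state constraints
\[
g_j(x_t)\le 0,\qquad j=1,\dots,r.
\]
For $m=r=1$, Aronna, Bonnans and Goh \cite{ABG} proposed a shooting algorithm that takes as input the whole sequence of bang ($B$), constrained ($C$) and singular ($S$) arcs. They assume that this sequence is finite, that the contact set has no isolated point, and that the control jumps at each junction between a $C$ arc and an $S$ arc. Different differential systems are integrated on these two kinds of arcs, and each junction time is an unknown. Their data are of class $C^2$, so the singular feedback, which contains second derivatives, is merely continuous.

We ask whether $C$ and $S$ arcs need to be told apart at all. While the control is off its bounds, do the current state and costate determine the extremal, including the times at which it meets and leaves the constraint? There are two reasons for doubt. The feedback is discontinuous, and its pieces are not Lipschitz. Moreover, when the Hamiltonian is strictly convex in the control, extremals do branch at the boundary (Remark~\ref{RemBranch}).

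Nevertheless, the answer is positive. We prove it for any $m$ and $r$, an extension suggested at the end of \cite{ABG}, provided that $f_1,\dots,f_m$ commute. This restriction is void when $m=1$. The horizon is divided into finitely many \emph{stages}, on each of which the same controls are at their bounds, and the multiplier of the state constraints is assumed to have a density. Our results are the following.

\begin{enumerate}
\item Under linear independence and a strengthened generalized Legendre--Clebsch condition, the extremals of a stage form a Lipschitz flow, which has a first order expansion (Theorem~\ref{ThFlow}). As a by-product, the shooting function of \cite{ABG} is well defined and $C^1$ for $C^2$ data (Corollary~\ref{CorC1}).

\item This flow defines a shooting function whose only unknown times are the ends of the stages. Under additional junction, qualification and second order conditions, the errors $e_\iota$ of the Gauss--Newton method satisfy, locally,
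\[
e_{\iota+1}\le c\,e_\iota\big(\varpi(e_\iota)+\mm(c\,e_\iota)\big)
\]
(Theorem~\ref{ThConv}). Here $\varpi$ is a modulus of continuity of the second derivatives of the data, and $\mm(\eps)$ is the measure of the set of times at which a slack or a multiplier lies in $(0,\eps]$. Both tend to zero, so convergence is superlinear whatever the contact sets are.

\item Neither term can be removed (Proposition~\ref{PropSharp}). In an example with quadratic touch points the order is exactly $3/2$. In another one, with $C^\infty$ data, there is no order greater than one.
\end{enumerate}

Shooting for bang-singular controls goes back to Maurer \cite{Mau76}. Its convergence without state constraints was studied by Aronna, Bonnans and Martinon \cite{ABM} and by Aronna and Machado \cite{AM}. For control-affine problems with a state constraint, junction conditions are due to Maurer \cite{Mau77}, and second order conditions are given in \cite{ABG16,CP}. Under the strengthened Legendre--Clebsch condition, which never holds here, Bonnans and Hermant analyzed shooting with touch points \cite{BH08} and with several constraints \cite{BH09}, for finitely many junctions. The recent multiple-arc method of Tr\'elat and Mortari \cite{TM} also needs the number of constrained arcs. Barrier and smoothing methods \cite{Mal,Ogu} do without it, but they solve perturbed problems. We know of no convergence theorem for shooting that allows singular arcs together with an arbitrary contact set.

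Several of our tools are borrowed. Rewriting complementarity by means of a projection is standard \cite{FP}, and so is the nonsmooth Newton method \cite{QS}. Gerdts \cite{Ger} applied the latter to mixed control-state constraints, and rates involving a quantity like $\mm$ are found in Ulbrich \cite{Ulb}. The closest work is that of Pang and Stewart \cite{PS}, who proved semismooth dependence on initial conditions for differential variational inequalities, with a view to shooting. There the variational inequality determines the control itself, whereas ours determines only its primitive. We deal with this by applying Goh's transformation \cite{Goh} to the difference of two solutions, which needs no change of coordinates and loses no derivative. The resulting uniqueness recalls that of geodesics on $C^2$ surfaces \cite{Har}. The junction terms in our quadratic form are of the kind known for bang-bang controls \cite{MO,ASZ}.

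Section~\ref{SecProblem} states the problem and the structural hypotheses. The flow and the shooting function are constructed in Section~\ref{SecShooting}, and convergence is proved in Section~\ref{SecConv}. Section~\ref{SecEx} treats convex problems, including the regulator of \cite{ABG}, and the sharpness of the rate.

\medskip
\noindent\textbf{Notations.} States and controls are columns, while costates and multipliers are rows. Time is written as a subscript. For index sets $I$ and $J$, $v_I$ is a subvector, $X_I$ consists of the columns of $X$ with index in $I$, and $B_{JI}$ is a submatrix. The letter $c$ stands for positive constants that may change from line to line.

\section{The problem}\label{SecProblem}

Let $f:=(f_1,\dots,f_m)$, an $n\times m$ matrix. For $u\in L^\infty(0,T)^m$ and $x\in W^{1,\infty}(0,T)^n$, consider
\begin{equation}\label{P}\tag{P}
\begin{gathered}
\min\ \phi(x_0,x_T);\qquad \dot x=f_0(x)+f(x)u,\qquad \Phi(x_0,x_T)=0,\\
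u_{\min}\le u_t\le u_{\max},\qquad g(x_t)\le0 .
\end{gathered}
\end{equation}
The inequalities are componentwise, $g$ takes values in $\RR^r$, and the bounds may be infinite. Throughout, all data are of class $C^2$ and
\begin{equation}\label{commute}
f_i'f_l=f_l'f_i\qquad\text{for } 1\le i,l\le m.
\end{equation}
We fix a concave modulus of continuity $\varpi$ of the second derivatives of the data on a large compact set, with $\varpi(\eps)\ge\eps$.

\subsection{Extremals}
Write $z=(x,p)$, $H:=p(f_0+fu)$ and $\ell^\Psi:=\phi+\Psi\Phi$. Define the $C^1$ functions
\[
\sigma(z):=pf(x),\qquad w_i(z):=p\,(f_i'f_0-f_0'f_i)(x),\qquad B(x):=g'(x)f(x),
\]
and the $C^1$ vector fields $X_i(z):=(f_i(x),-pf_i'(x))$, $i=0,\dots,m$. Set $X:=(X_1,\dots,X_m)$.

We fix a feasible pair $(\uh,\xh)$ that satisfies Pontryagin's principle in normal form, with a multiplier $\hat\Psi$ and an integrable density $\nuh$. That is, $\zh=(\xh,\hat p)$ solves
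\begin{equation}\label{PMP}
\dot z=X_0(z)+X(z)u+(0,-\nu g'(x)),\qquad (-p_0,p_T)=D\ell^{\Psi}(x_0,x_T),
\end{equation}
and for a.a.\ $t$ we have $\nuh_t\ge0$, $\nuh_tg(\xh_t)=0$, and $\uh_t$ minimizes $\sigma(\zh_t)u$ between the bounds. By \eqref{commute}, for all $z$, $u$ and $\nu$,
\begin{equation}\label{dsigma}
D\sigma\,X=0,\qquad D\sigma\,\big(X_0+Xu+(0,-\nu g')\big)=w-\nu B .
\end{equation}
In particular $\dot\sigma=w-\nuh B$ along $\zh$.

\subsection{Stages}
We make the following hypotheses.

\begin{itemize}
\item[(H1)] There are times $0=\tauh_0<\dots<\tauh_N=T$ and sets $I_k\subset\{1,\dots,m\}$, $\cG_k\subset\{1,\dots,r\}$ such that, on the $k$th \emph{stage} $[\tauh_{k-1},\tauh_k]$: for $i\notin I_k$, $\uh_i$ is constant and equal to one of its bounds, denoted by $\bar u^k_i$; for $i\in I_k$, $\sigma_i(\zh)=0$; and for $j\notin\cG_k$, $\nuh_j=0$.
\item[(H2)] At each time $t$ of stage $k$, the rows $B_{jI_k}(\xh_t)$ with $j\in\cG_k$ and $g_j(\xh_t)=0$ are linearly independent.
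\end{itemize}

We call the controls with index in $I_k$ \emph{free}. The set $\cG_k$ lists the constraints that are allowed to carry a multiplier on the stage. It does not say when, or whether, they are active.

On stage $k$ we have, a.e.,
\begin{equation}\label{KKT0}
w_{I_k}=\nuh B_{I_k},\qquad \nuh\ge0,\qquad \nuh g=0 .
\end{equation}
Near a time $t$, only constraints active at $t$ carry a multiplier, so (H2) allows us to solve the first equation for $\nuh$. Hence $\nuh$ has a Lipschitz representative on each closed stage, for which \eqref{KKT0} holds everywhere. We always use this representative. For $t$ in stage $k$, let
\[
\cT_t:=\{v\in\RR^m:\ v_i=0\text{ if }i\notin I_k,\ \ B_j(\xh_t)v=0\text{ if }\nuh_{j,t}>0\}.
\]
Define the $m\times m$ matrix $R=R(z,\nu)$ by
\begin{equation}\label{defR}
R_{il}:=-Dw_i\,X_l+\sum_j\nu_j\,DB_{ji}\,f_l .
\end{equation}
The strengthened generalized Legendre--Clebsch condition takes the following form.

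\begin{itemize}
\item[(H3)] At each time $t$ of each stage, $v^\top R(\zh_t,\nuh_t)v>0$ for all $v\in\cT_t\setminus\{0\}$.
\end{itemize}

\begin{remark}[The scalar case]\label{RemScalar}
In the setting of \cite{ABG}, the stages are the $B$ arcs, with $I_k=\cG_k=\emptyset$, and the maximal intervals made of $C$ and $S$ arcs, with $I_k=\cG_k=\{1\}$. Then (H2) says that the constraint is of first order, and (H3) asks that $R>0$ wherever $\nuh=0$ on the latter stages. In that setting the multiplier has a density on $(0,T)$ \cite[Section 2]{ABG16}. An atom at $0$ or $T$ can be moved into $\hat\Psi$ by appending $g(x_0)=0$ or $g(x_T)=0$ to the endpoint constraints.
\end{remark}

\section{Shooting formulation}\label{SecShooting}

Hypotheses (H1)--(H3) are in force throughout this section. In its first two parts we work on one stage and omit the index $k$. We shift time so that the stage is $[0,\hat\theta]$.

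\subsection{Expression of the multiplier}
For given $z$, consider the quadratic program
\begin{equation}\label{QP}
\min_{v\in\RR^{I}}\ \tfrac12|v|^2-w_I(z)v;\qquad g_j(x)+B_{jI}(x)v\le0\quad(j\in\cG).
\end{equation}
Denote its solution by $\Lambda(z)$ and its multiplier by $\nu(z)$, with $\nu_j:=0$ for $j\notin\cG$. Then
\begin{equation}\label{Lam}
\Lambda^\top=w_I-\nu B_I .
\end{equation}
By \eqref{KKT0}, $\Lambda(\zh_t)=0$ and $\nu(\zh_t)=\nuh_t$. The cost in \eqref{QP} is strongly convex, and at $\zh_t$ the active gradients are independent. Hence \cite{Rob}, on a neighbourhood of the curve $\zh$, the pair $(\Lambda,\nu)$ is uniquely defined and locally Lipschitz, and the active gradients remain independent. On this neighbourhood set
\begin{gather*}
J(z):=\{j:\nu_j(z)>0\},\\
\cJ(z):=\big\{J\subset\cG:\ J\supset J(z),\ \ g_J(x)+B_{JI}(x)\Lambda(z)=0\big\}.
\end{gather*}
Thus $J(z)\in\cJ(z)$ and, by continuity,
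\begin{equation}\label{usc}
\cJ(z')\subset\cJ(z)\quad\text{for all $z'$ close enough to $z$.}
\end{equation}

Where $B_{JI}$ has full row rank, let the \emph{branch} $(\Lambda^J,\nu^J)$ be the solution of the linear system
\begin{equation}\label{branch}
(\Lambda^J)^\top=w_I-\nu^JB_I,\qquad g_J+B_{JI}\Lambda^J=0,\qquad \nu^J_j=0\quad(j\notin J).
\end{equation}
It is of class $C^1$, its derivative has locally the modulus $c\varpi$, and it coincides with $(\Lambda,\nu)$ at each $z$ such that $J\in\cJ(z)$. By \eqref{usc}, such points form a relatively closed set. The bounds on the branches that we use are therefore uniform on a compact neighbourhood of $\zh$. We write $D\Lambda(z)$ and $D\nu(z)$ for the derivatives of the branch $J(z)$.

Two absolutely continuous functions have the same derivative a.e.\ on the set where they agree. So, along any absolutely continuous curve,
\begin{equation}\label{chain}
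\ddt(\Lambda,\nu)(z_t)=D(\Lambda^J,\nu^J)(z_t)\,\dot z_t\qquad\text{for a.a. $t$ and all }J\in\cJ(z_t).
\end{equation}
For the same reason, $D\Lambda$ is a.e.\ the derivative of $\Lambda$ in the usual sense.

\begin{lemma}\label{LemInv}
There exist $\rho,c>0$ with the following property. Let $\mathcal B$ be a closed ball of radius $3\rho$ centred on the curve $\zh$, and let $Q$ belong to the closed convex hull of $\{D\Lambda^J(z):z\in\mathcal B,\ J\in\cJ(z)\}$. Then, for all $z'\in\mathcal B$, the matrix $QX_I(z')$ has an inverse of norm at most $c$.
\end{lemma}

\begin{proof}
By compactness and \eqref{usc}, it suffices to prove that every convex combination of the matrices $D\Lambda^J(\zh_t)X_I(\zh_t)$, $J\in\cJ(\zh_t)$, is invertible.

Differentiate \eqref{branch} at $\zh_t$, where $\Lambda^J=0$, in the direction $X_Iv$. With $v':=D\Lambda^JX_Iv$ we get
\[
v'+R_{II}v\in\operatorname{range}B_{JI}^\top,\qquad B_{JI}(v+v')=0 .
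\]
Hence $v+v'=P_J(v-R_{II}v)$, where $P_J$ is the orthogonal projector onto $\ker B_{JI}\subset\cT_t$. A convex combination of our matrices thus equals $P(\mathrm{Id}-R_{II})-\mathrm{Id}$, where $P$ is symmetric, has its spectrum in $[0,1]$, and has its range in $\cT_t$.

If $v$ is in the kernel, then $v=Pa\in\cT_t$ with $a:=v-R_{II}v$. Therefore $v^\top R_{II}v=a^\top(P^2-P)a\le0$, and (H3) gives $v=0$.
\end{proof}

\subsection{The flow on a stage}
Let $\cN$ be the open $\rho$-neighbourhood of the curve $\zh$, and put $F(z):=X_0(z)+(0,-\nu(z)g'(x))$. We consider absolutely continuous curves $z$ in $\cN$ that satisfy, for some integrable $u$,
\begin{equation}\label{DAE}
\dot z=F(z)+X(z)u,\qquad u_i=\bar u_i\ \ (i\notin I),\qquad \Lambda(z)\text{ is constant}.
\end{equation}
The curve $\zh$ is one of them. By \eqref{dsigma} and \eqref{Lam}, $\dot\sigma_I=\Lambda^\top$. The last condition is therefore $\ddot\sigma_I=0$, the usual equation of singular arcs, now imposed on constrained arcs as well.

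For $J\in\cJ(z)$, let $u^J(z)$ be the unique $u$ such that $u_i=\bar u_i$ for $i\notin I$ and $D\Lambda^J(F+Xu)=0$. These feedbacks are bounded and have modulus $c\varpi$. By \eqref{chain}, every solution of \eqref{DAE} satisfies
\begin{equation}\label{feedback}
u_t=u^J(z_t)\qquad\text{for a.a. $t$ and all }J\in\cJ(z_t).
\end{equation}
Thus \eqref{DAE} is equivalent to the discontinuous equation
\[
\dot z=V(z):=F(z)+X(z)\,u^{J(z)}(z),
\]
and we take $u_t:=u^{J(z_t)}(z_t)$ at every $t$. In the scalar case with $B>0$, we have $\Lambda=\min(w,-g/B)$. One branch gives the singular control. The other gives, on $\{g=0\}$, the feedback $\Gamma=-g'f_0/g'f_1$ of \cite{ABG}.

The feedbacks cannot be differentiated, so we linearize \eqref{DAE} in Goh's variables. Along a solution $z$, with $\dot X:=\ddt X(z_t)$, consider
\begin{equation}\label{LIN}
\begin{gathered}
\delta z=\zeta+X(z)y,\qquad
\dot\zeta=\Big(DF(z)+\sum_{i=1}^m u_iDX_i(z)\Big)\delta z-\dot Xy,\\
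D\Lambda(z)\,\delta z\ \text{ and }\ y_i\ (i\notin I)\ \text{ are constant}.
\end{gathered}
\end{equation}
Here $\zeta$ is Lipschitz, $DF$ is computed with $D\nu$, and the algebraic relations hold at \emph{every} time. By Lemma~\ref{LemInv} they determine $y_I$ from $\zeta$ and the constants, which leaves a linear equation with bounded measurable coefficients. So $\delta z_0$ and $y_0$ determine a unique solution, bounded by $c(|\delta z_0|+|y_0|)$.

The system is invariant under $(\zeta,y)\mapsto(\zeta-Xa,y+a)$ for constant $a$. Hence $\delta z$ does not depend on $y_0$. Also, by \eqref{chain},
\begin{equation}\label{Vsol}
\delta z=V(z),\quad \zeta=F(z),\quad y=u\quad\text{solve \eqref{LIN}, with } D\Lambda\,\delta z=0 .
\end{equation}

\begin{theorem}\label{ThFlow}
Assume {\rm(H1)--(H3)}. There are $\theta^*>\hat\theta$ and a neighbourhood $\cU\subset(0,\theta^*)\times\cN$ of $(\hat\theta,\zh_0)$ such that the following holds.

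{\rm(i)} Exactly one maximal solution of \eqref{DAE} passes through each point of $\cN$. For $(\theta,z_0)\in\cU$, the solution starting at $z_0$ exists on $[0,\theta^*]$ and is a Lipschitz function of $z_0$ in the uniform norm.

{\rm(ii)} Let $(\theta,z_0)$ and $(\tilde\theta,\tilde z_0)$ be points of $\cU$ at distance at most $\eps$, with solutions $z$ and $\tilde z$. Suppose that
\begin{equation}\label{ends}
J(z_0)\in\cJ(\tilde z_0),\qquad J(z_\theta)\in\cJ(\tilde z_{\tilde\theta}),
\end{equation}
and set $b:=\meas\{t\in[0,\tilde\theta]:J(z_t)\notin\cJ(\tilde z_t)\}$. If $\delta z$ solves \eqref{LIN} along $z$ with $\delta z_0=z_0-\tilde z_0$, then
\begin{equation}\label{expansion}
\big|z_\theta-\tilde z_{\tilde\theta}-\delta z_\theta-(\theta-\tilde\theta)V(z_\theta)\big|\le c\,\eps\,\big(\varpi(\eps)+b\big).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Local existence.} Replace $\Lambda$ in the last condition of \eqref{DAE} by a mollification. Near the given point, its derivative belongs to one of the convex hulls of Lemma~\ref{LemInv}. The modified system is then a differential equation with a continuous feedback, bounded independently of the mollification. Its solutions through the given point exist on a fixed interval and are equi-Lipschitz. Along a subsequence they converge uniformly, and their controls converge weakly$^*$. The limit solves \eqref{DAE}.

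\emph{Lipschitz estimate.} Let $(z,u)$ and $(\tilde z,\tilde u)$ be solutions that stay within distance $\rho$ of each other. Put
\[
\Delta:=z-\tilde z,\qquad Y_t:=\int_0^t(u-\tilde u),\qquad Z:=\Delta-X(z)Y .
\]
Then $Y_i=0$ for $i\notin I$, and the term in $u-\tilde u$ cancels in
\begin{equation}\label{Zdot}
\dot Z=F(z)-F(\tilde z)+\big(X(z)-X(\tilde z)\big)\tilde u-\dot XY .
\end{equation}
The controls are bounded by \eqref{feedback}, so $|\dot Z|\le c(|Z|+|Y|)$. Applying \eqref{chain} to the segment from $\tilde z_t$ to $z_t$ gives
\[
\Lambda(z_0)-\Lambda(\tilde z_0)=\Lambda(z_t)-\Lambda(\tilde z_t)=Q_t\big(Z_t+X(z_t)Y_t\big),
\]
with $Q_t$ as in Lemma~\ref{LemInv}. Hence $|Y|\le c(|Z|+|\Delta_0|)$. Gronwall's lemma yields $|\Delta_t|\le c|\Delta_0|$ on bounded intervals, in both directions of time.

This proves uniqueness. Extend $\zh$ as a solution of \eqref{DAE} slightly beyond $\hat\theta$. Solutions that start near $\zh_0$ stay near this extension, so they can be continued as long as it is defined. This proves (i).

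\emph{Proof of {\rm(ii)}.} Call $t\in[0,\theta]$ \emph{bad} if $J(z_t)\notin\cJ(\tilde z_t)$. The bad times have measure at most $b+\eps$. At any other time, the same branch represents $(\Lambda,\nu)$ at $z_t$ and at $\tilde z_t$. By Taylor's formula and \eqref{feedback},
\[
(\Lambda,F)(z_t)-(\Lambda,F)(\tilde z_t)-D(\Lambda,F)(z_t)\Delta_t=O(\eps\varpi(\eps)),\qquad u_t-\tilde u_t=O(\varpi(\eps)),
\]
the second relation holding a.e. At bad times these quantities are $O(\eps)$ and $O(1)$, respectively. Since $0$ is not bad, \eqref{Zdot} and the constancy of $\Lambda$ give
\[
\dot Z=\Big(DF+\sum_i u_iDX_i\Big)\Delta-\dot XY+r_1,\qquad D\Lambda(z_t)\Delta_t=D\Lambda(z_0)\Delta_0+r_2,
\]
with $|r_1|+|r_2|\le c\eps(\varpi(\eps)+\mathbf 1_{\rm bad})$.

Subtract \eqref{LIN}, taking $y_0=0$. Lemma~\ref{LemInv} gives $|Y-y|\le c(|Z-\zeta|+|r_2|)$, and Gronwall's lemma then gives
\begin{equation}\label{Zzeta}
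|Z_\theta-\zeta_\theta|\le c\eps(\varpi(\eps)+b).
\end{equation}
Let $e$ be the vector estimated in \eqref{expansion}. Since $F$ and $X$ are Lipschitz,
\[
e=\Delta_\theta-\delta z_\theta+\int_{\tilde\theta}^{\theta}\big(V(\tilde z_t)-V(z_\theta)\big)\dd t
=Z_\theta-\zeta_\theta+X_I(z_\theta)a+O(\eps^2)
\]
for some $a\in\RR^I$. On the other hand, $D\Lambda\,V=0$ and \eqref{ends} imply
\[
D\Lambda(z_\theta)e=\big(\Lambda(z_\theta)-\Lambda(\tilde z_{\tilde\theta})\big)-\big(\Lambda(z_0)-\Lambda(\tilde z_0)\big)+O(\eps\varpi(\eps))=O(\eps\varpi(\eps)).
\]
By Lemma~\ref{LemInv}, $a$ obeys a bound of the form \eqref{Zzeta}, and hence so does $e$.
\end{proof}

The theorem also settles the regularity of the shooting function of \cite{ABG} under the smoothness assumed there.

\begin{corollary}\label{CorC1}
Let $m=r=1$. Consider a zero of the shooting function of \cite{ABG} with arcs of positive length, such that $-Dw\,X_1>0$ on the closed $S$ arcs and $g'f_1\ne0$ on the closed $C$ arcs. Near this zero the function is well defined and $C^1$, and its derivative has modulus $c\varpi$.
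\end{corollary}

\begin{proof}
That function is obtained by composing the flows of the arcs with maps that have the stated regularity. It suffices to examine the flows, and $B$ arcs raise no difficulty.

On an $S$ arc the system is \eqref{DAE} with $\cG=\emptyset$. There is only one branch, so \eqref{expansion} holds with $b=0$ for all pairs of points. This shows that the flow is differentiable. Applying \eqref{expansion} to the three sides of a triangle of diameter $O(\eps)$ shows that its derivative has modulus $c\varpi$.

On a $C$ arc, \cite{ABG} integrates $\dot x=f_0+\Gamma f_1$ and the adjoint equation of this closed loop. Since $g$ is a first integral, $g'(x_t)$ also solves that adjoint equation. Set $\lambda:=pf_1/B$ and $\bar p:=p-\lambda g'$, so that $\bar pf_1=0$. Then
\[
\dot{\bar p}=-\bar p\,(f_0'+\Gamma f_1')-\dot\lambda g',\qquad \dot\lambda=w(x,\bar p)/B ,
\]
where the second equation comes from differentiating $\bar pf_1=0$. The derivative of $\Gamma$ has disappeared. The system for $(x,\bar p,\lambda)$ and the change of variables are $C^1$ with modulus $c\varpi$, and so is the flow.
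\end{proof}

\begin{remark}\label{RemBranch}
Uniqueness fails for constraints of second order. Take $\dot x_1=x_2$, $\dot x_2=u\in[-2,2]$, $x_1\ge0$, with running cost $x_1+\frac12x_2^2$, so that $R=1$. For each $a>0$,
\[
x_1=\tfrac12(t-a)_+^2,\qquad (p_1,p_2)=(-x_2,0),\qquad \nu=\mathbf 1_{t<a}
\]
satisfy the state, costate and complementarity relations, with $\sigma=0$. All these curves start from the same point. If $x_2$ is regarded as the control, this becomes a problem with a first order constraint and a strictly convex Hamiltonian, with the same branching.
\end{remark}

\subsection{The shooting function and the iteration}
We restore the index of the stage as a superscript. The unknown is
\[
\omega:=\big(z_0,(\tau_k)_{k=1}^{N-1},\Psi\big),
\]
and $\omh$ is its value for the reference extremal. Set $\tau_0:=0$ and $\tau_N:=T$. For $\omega$ near $\omh$, let $z$ be the continuous curve that starts at $z_0$ and solves the $k$th system \eqref{DAE} on $[\tau_{k-1},\tau_k]$. Let $\Sigma$ be the set of bang-bang switchings, that is, of pairs $(i,k)$ with $i\notin I_k\cup I_{k+1}$ and $\bar u_i^k\ne\bar u_i^{k+1}$. Define
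\begin{equation}\label{S}
\cS(\omega):=
\begin{pmatrix}
\Phi(x_0,x_T)\\
(-p_0,p_T)-D\ell^\Psi(x_0,x_T)\\
\big(\sigma_{I_k}(z_{\tau_{k-1}}),\ \Lambda^k(z_{\tau_{k-1}})\big)_{k=1,\dots,N}\\
\big(\sigma_i(z_{\tau_k})\big)_{(i,k)\in\Sigma}
\end{pmatrix}.
\end{equation}
Then $\cS(\omh)=0$. At any zero of $\cS$ we have $\sigma_{I_k}=0$ and $\Lambda^k=0$ on stage $k$. The constraints in $\cG_k$, the signs of their multipliers and complementarity therefore hold there automatically. In the scalar case of Remark~\ref{RemScalar}, the system is square when the first and last stages are bang.

As a substitute for the Jacobian we use the following matrix $\cD(\omega)$. Given $d=(\delta z_0,s,\beta)$, set $s_0=s_N=0$, and solve \eqref{LIN} stage by stage with
\begin{equation}\label{jump}
a_k:=\delta z^-+s_kV^k(z_{\tau_k})=\delta z^++s_kV^{k+1}(z_{\tau_k}),\qquad 0<k<N.
\end{equation}
The signs $-$ and $+$ denote the values at $\tau_k$ on stages $k$ and $k+1$, and we write $[\,\cdot\,]_k$ for the second minus the first. Let $a_0:=\delta z_0$ and $a_N:=\delta z_T$. We obtain $\cD(\omega)d$ by differentiating the entries of \eqref{S}, with $z_{\tau_k}$ varying by $a_k$ and $\Psi$ by $\beta$. The \emph{shooting algorithm} is the Gauss--Newton iteration
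\begin{equation}\label{GN}
\omega^{\iota+1}:=\omega^\iota+d^\iota,\qquad d^\iota\text{ minimizes }\big|\cS(\omega^\iota)+\cD(\omega^\iota)d\big|^2 .
\end{equation}

For $\eps>0$ define
\begin{equation}\label{defm}
\mm(\eps):=\sum_{k=1}^N\meas\big\{t\in[\tauh_{k-1},\tauh_k]:\ 0<\nuh_{j,t}-g_j(\xh_t)\le\eps\text{ for some }j\in\cG_k\big\}.
\end{equation}
These sets decrease to the empty set as $\eps\downarrow0$. Hence $\mm(\eps)\to0$, with no further hypothesis.

\begin{proposition}\label{PropExp}
Let $\omega$ and $\tilde\omega$ be close to $\omh$, and let $\eps:=|\omega-\tilde\omega|$. Suppose that \eqref{ends} holds on each stage, and let $b$ be the sum over the stages of the measures in Theorem~\ref{ThFlow}{\rm(ii)}. Then
\begin{equation}\label{Sexp}
\big|\cS(\omega)-\cS(\tilde\omega)-\cD(\omega)(\omega-\tilde\omega)\big|\le c\,\eps\,\big(\varpi(\eps)+b\big).
\end{equation}
If $\tilde\omega=\omh$ and $\eps$ is small, then \eqref{ends} holds and $b\le\mm(c\eps)$.
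\end{proposition}

\begin{proof}
Take $d=\omega-\tilde\omega$. By \eqref{Vsol}, $a_k$ is the final value of the solution of \eqref{LIN} that starts from $a_{k-1}$, plus $(s_k-s_{k-1})V^k(z_{\tau_k})$. Theorem~\ref{ThFlow} and induction on $k$ give
\[
|z_{\tau_k}-\tilde z_{\tilde\tau_k}-a_k|\le c\eps(\varpi(\eps)+b).
\]
Taylor's formula for the entries of \eqref{S} now yields \eqref{Sexp}. For $\Lambda^k$ it applies thanks to \eqref{ends}.

Let $\tilde\omega=\omh$. Then \eqref{ends} follows from \eqref{usc}. Suppose that $|z-\zh_t|\le c\eps$ and $J(z)\notin\cJ(\zh_t)$. For some $j$, either $\nuh_{j,t}>0=\nu_j(z)$, or $g_j(\xh_t)<0=(g_j+B_{jI}\Lambda)(z)$. By Lipschitz continuity and complementarity, $0<\nuh_{j,t}-g_j(\xh_t)\le c\eps$ in both cases.
\end{proof}

\section{Convergence of the shooting algorithm}\label{SecConv}

In view of Proposition~\ref{PropExp}, it remains to bound the left inverse of $\cD(\omega)$ near $\omh$. The map $\cD$ may be discontinuous at $\omh$, so it is not enough to examine $\cD(\omh)$.

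\subsection{Junction, qualification and second order conditions}
Along any solution of the stage systems, define
\begin{gather*}
A:=f_0'+\sum_{i=1}^m u_if_i',\qquad E:=Af-\ddt f,\qquad K:=H_{ux},\\
W:=H_{xx}+\sum_j\nu_jg_j'',\qquad M:=f^\top W-\dot K-KA .
\end{gather*}
These matrices are continuous functions of $(z,u,\nu)$. The $i$th row of $K$ is $pf_i'$, and $Kf$ is symmetric by \eqref{commute}. In this subsection everything is evaluated along the reference extremal.

Since $\nuh\,\ddt g(\xh)=0$ a.e., on stage $k$ we have
\begin{equation}\label{wu}
w\uh=\sum_{i\notin I_k}\dot\sigma_i\,\bar u^k_i-\nuh g'f_0 .
\end{equation}
The right side is continuous on the closed stage. We may therefore set
\[
\kappa_k:=-[w\uh]_k,\qquad 0<k<N.
\]

\begin{itemize}
\item[(H4)] For $0<k<N$, one of the following holds: (a) $\kappa_k\ne0$; (b) $[\nuh]_k=0$, and $u^{k,J}(\zh_{\tauh_k})\ne u^{k+1,J'}(\zh_{\tauh_k})$ for all $J\in\cJ^k(\zh_{\tauh_k})$ and $J'\in\cJ^{k+1}(\zh_{\tauh_k})$.
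\end{itemize}

This expresses that the control jumps between stages. In the setting of \cite{ABG}, (b) holds at bang-bang and bang-singular junctions, and (a) holds at a junction of a $B$ arc and a $C$ arc if $\nuh>0$ there. Nothing is required inside a stage.

We state the qualification condition in dual form.

\begin{itemize}
\item[(H5)] Let the rows $\chi\in W^{1,\infty}$, $\eta\in L^\infty$ and $\beta$ satisfy
\[
-\dot\chi=\chi A+\eta g',\qquad(-\chi_0,\chi_T)=\beta D\Phi .
\]
Suppose that on each stage $k$ we have $\chi f_{I_k}=0$, and $\eta_j=0$ a.e.\ where $j\notin\cG_k$ or $g_j(\xh)<0$. Suppose also that $\chi f_i=0$ at $\tauh_k$ for $(i,k)\in\Sigma$. Then $\chi=0$ and $\beta=0$.
\end{itemize}

\begin{remark}\label{RemCQ}
Hypothesis (H5) holds if $x_0$ is fixed and $x_T$ is free. Indeed, differentiating $\chi f_{I_k}=0$ gives $\eta B_{I_k}=-\chi E_{I_k}$, so $|\eta|\le c|\chi|$ by (H2). Since $\chi_T=0$, Gronwall's lemma gives $\chi=0$, and then $\beta=0$.
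\end{remark}

The \emph{critical space} $\cP$ consists of the $(\xi,y,h,s)\in (H^1)^n\times (L^2)^m\times\RR^m\times\RR^{N-1}$ such that:
\begin{itemize}
\item[(C1)] $\dot\xi=A\xi+Ey$ and $D\Phi(\xi_0,\xi_T+f(\xh_T)h)=0$.
\item[(C2)] For $i\notin I_k$, $y_i$ is constant on stage $k$. It equals $0$ if $k=1$, and $h_i$ if $k=N$. For $i\notin I_k\cup I_{k+1}$, $[y_i]_k=-[\uh_i]_ks_k$.
\item[(C3)] $\nuh_j\,g_j'(\xi+fy)=0$ a.e., for all $j$.
\item[(C4)] $[wy]_k=\kappa_ks_k$ for $0<k<N$.
\end{itemize}
The jump in (C4) makes sense because, by (C2) and (C3), the function
\begin{equation}\label{wy}
wy=\sum_{i\notin I_k}\dot\sigma_i\,y_i-\nuh g'\xi
\end{equation}
is continuous on stage $k$. With $\Theta(\xi,y):=\xi^\top W\xi+2y^\top M\xi+y^\top Ry$, define
\begin{equation}\label{Omega}
\begin{split}
\Omega(\xi,y,h,s):={}&D^2\ell^{\hat\Psi}\big(\xi_0,\xi_T+f(\xh_T)h\big)^2+h^\top K_T\big(2\xi_T+f(\xh_T)h\big)\\
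&+\int_0^T\Theta(\xi,y)\,\dd t+\sum_{k=1}^{N-1}\kappa_ks_k^2 .
\end{split}
\end{equation}
This is Goh's form of the second variation of \eqref{P}, with junction terms. Call a time $t$ of stage $k$ \emph{degenerate} if $\nuh_{j,t}=g_j(\xh_t)=0$ for some $j\in\cG_k$.

\begin{itemize}
\item[(H6)] $\Omega>0$ at every element of $\cP$ with $(\xi,y)\neq0$. If $T$ is degenerate, then also $\Omega>0$ at every element of $\cP$ with $h\ne0$.
\end{itemize}

As in the strong second order condition of nonlinear programming, a constraint restricts $\cP$ only where its multiplier is positive.

\subsection{The linearized system}
Let $\omega$ be near $\omh$, and consider the solution of \eqref{LIN} and \eqref{jump} associated with $d=(\delta z_0,s,\beta)$. We are free to choose the initial value of $y$ on each stage, and we take
\begin{equation}\label{ynorm}
y_0=0,\qquad [y]_k=-[u]_ks_k .
\end{equation}
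Write $\zeta=(\xi,\chi)$, $h:=y_T$, $\eta:=D\nu\,\delta z$ and $\delta\sigma:=D\sigma\,\delta z$. The components of $\delta z$ are $\delta x=\xi+fy$ and $\delta p=\chi-y^\top K$. By \eqref{jump},
\begin{equation}\label{zetajump}
[\xi]_k=0,\qquad[\chi]_k=s_k[\nu]_k\,g' .
\end{equation}

\begin{lemma}\label{LemId}
On stage $k$ we have $\delta\sigma=\chi f+(K\xi)^\top$ and, a.e.,
\begin{gather}
\dot\xi=A\xi+Ey,\qquad-\dot\chi=\chi A+\xi^\top W+y^\top M+\eta g',\label{xichi}\\
\ddt\delta\sigma_{I_k}=(D\Lambda^k\,\delta z)^\top,\label{dsI}\\
\Theta(\xi,y)=-\ddt(\chi\xi)-\Big(\ddt\delta\sigma\Big)y-\eta g'\delta x .\label{energy}
\end{gather}
\end{lemma}

\begin{proof}
Equations \eqref{xichi} are the two components of the differential equation in \eqref{LIN}. As $D\sigma X=0$, we have $\delta\sigma=D\sigma\,\zeta=\chi f+(K\xi)^\top$.

The function $\sigma$ is $C^2$. Differentiate the first identity of \eqref{dsigma} in the direction $\dot z$, and the second one in the direction $\delta z$ with $u$ and $\nu$ fixed. Inserting the results in $\ddt\delta\sigma=D^2\sigma(\dot z,\zeta)+D\sigma\,\dot\zeta$, we get
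\begin{equation}\label{ds1}
\ddt\delta\sigma=Dw\,\delta z-\nu\,(DB\,\delta x)-\eta B .
\end{equation}
Together with \eqref{branch}, this gives \eqref{dsI}.

We can also differentiate $\chi f+(K\xi)^\top$ by means of \eqref{xichi}. Both computations are valid for arbitrary values of $(\xi,\chi,y,\eta)$. Read the terms in $\xi$, $\chi$ and $\eta$ from the second one, and the term in $y$ from \eqref{ds1} and \eqref{defR}. This gives
\[
-\ddt\delta\sigma=\chi E+(M\xi+Ry)^\top+\eta B .
\]
By \eqref{xichi}, $-\ddt(\chi\xi)=\xi^\top W\xi+y^\top M\xi+\eta g'\xi-\chi Ey$. Identity \eqref{energy} follows.
\end{proof}

\begin{proposition}\label{PropInj}
Under {\rm(H1)--(H6)} there is $c>0$ such that $|d|\le c\,|\cD(\omega)d|$ for all $d$ and all $\omega$ near $\omh$.
\end{proposition}

\begin{proof}
Otherwise there are sequences $\omega\to\omh$ and $d$ with $|d|=1$ and $\cD(\omega)d\to0$. We omit the index of the sequence, and $o(1)$ is uniform in time. The functions $\zeta$, $y$ and $\eta$ are uniformly bounded, and $\zeta$ is equi-Lipschitz on each stage. Also $z\to\zh$ uniformly and, by \eqref{usc} and \eqref{feedback}, $u\to\uh$ a.e. Hence $\nu$ and all the coefficient matrices converge boundedly a.e.\ to their reference values.

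\emph{Step 1: approximate stationarity and complementarity.} On stage $k$, the constants $\Lambda^k(z)$ and $D\Lambda^k\delta z=D\Lambda^k(z_{\tau_{k-1}})a_{k-1}$ tend to zero. The initial value of $\delta\sigma_{I_k}$ is $D\sigma_{I_k}a_{k-1}-s_{k-1}(\Lambda^k)^\top=o(1)$. By \eqref{dsI},
\begin{equation}\label{st1}
\dot\sigma_{I_k}=o(1),\qquad \delta\sigma_{I_k}=o(1),\qquad\ddt\delta\sigma_{I_k}=o(1)\qquad\text{on stage }k.
\end{equation}
Differentiate the second equation of \eqref{branch}, for $J=J(z_t)$, in the directions $\delta z$ and $V$. At every time of the closed stage we obtain
\begin{equation}\label{st2}
g_j'\delta x=o(1),\qquad g_j'(f_0+fu)=o(1)\qquad\text{for }j\in J(z_t).
\end{equation}
For the other indices, $\nu_j=\eta_j=0$. Thus $\nu_jg_j'\delta x$ and $\eta g'\delta x$ are $o(1)$. Since $w=\dot\sigma+\nu B$, the analogues of \eqref{wu} and \eqref{wy} hold along $z$ up to $o(1)$, including at the ends of the stages. In particular,
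\begin{equation}\label{kap}
w[u]_k\to-\kappa_k .
\end{equation}

\emph{Step 2: the quadratic form tends to zero.} Set $\Pi:=\chi\xi+\delta\sigma\,y$. Integrate \eqref{energy}, using \eqref{st1} and the constancy of $y_i$ for $i\notin I_k$:
\begin{equation}\label{intTheta}
\int_0^T\Theta\,\dd t=\Pi_0-\Pi_T+\sum_{k=1}^{N-1}[\Pi]_k+o(1).
\end{equation}
We have $\Pi_0=\delta p_0\delta x_0$ and $\Pi_T=\delta p_T\delta x_T+h^\top K_T(2\xi_T+fh)$. The first two blocks of $\cD(\omega)d\to0$ read
\begin{equation}\label{transv}
\begin{gathered}
D\Phi(\delta x_0,\delta x_T)=o(1),\\
(-\delta p_0,\delta p_T)=D^2\ell^\Psi(\delta x_0,\delta x_T)+\beta D\Phi+o(1).
\end{gathered}
\end{equation}
Consequently,
\[
\Pi_T-\Pi_0=D^2\ell^\Psi(\delta x_0,\delta x_T)^2+h^\top K_T(2\xi_T+fh)+o(1).
\]

Consider now a junction $\tau_k$, and let $\varsigma:=D\sigma\,a_k$. By \eqref{jump}, $\delta\sigma^\pm=\varsigma-s_k(w-\nu^\pm B)$. If $i\in I_k\cup I_{k+1}$, then $\varsigma_i=o(1)$ by \eqref{st1}. If $(i,k)\in\Sigma$, then $\varsigma_i$ is an entry of $\cD(\omega)d$. For all other $i$, $[y_i]_k=0$. Hence $\varsigma[y]_k=o(1)$. Using \eqref{zetajump}, and then \eqref{ynorm}, \eqref{st2} and \eqref{kap}, we find
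\begin{align*}
[\Pi]_k&=s_k[\nu]_k\,g'\xi-s_k\big[(w-\nu B)y\big]_k+o(1)\\
&=s_k[\nu g'\delta x]_k-s_k\,w[y]_k+o(1)=-\kappa_ks_k^2+o(1).
\end{align*}
Insert these expressions in \eqref{intTheta}. Since the coefficients converge in $L^1$ and the variables are bounded, we conclude that
\begin{equation}\label{Om0}
\Omega(\xi,y,h,s)\to0 .
\end{equation}

\emph{Step 3: the primal limit vanishes.} Pass to a subsequence along which $d$ and $h$ converge, $\xi$ converges uniformly, and $y$ and $\eta$ converge weakly$^*$. We may also assume that $\chi$ converges on each stage, together with its values at the ends. Denote the limits by a star.

Conditions (C1)--(C3) for the limit follow from \eqref{xichi}, \eqref{transv}, \eqref{ynorm} and \eqref{st2}. The right side of \eqref{wy} involves only $\xi$ and the constant components of $y$, so it converges at the ends of the stages. Thus (C4) follows from $w[y]_k=-w[u]_ks_k$ and \eqref{kap}. Hence $(\xi^*,y^*,h^*,s^*)\in\cP$.

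Let $P_t$ be the orthogonal projector onto $\cT_t$, which is measurable in $t$. Fix $t$ inside stage $k$. The components $y_{i,t}$, $i\notin I_k$, converge. If $\nuh_{j,t}>0$, then $B_jy_t$ converges by \eqref{st2}. So $(\mathrm{Id}-P)y$ converges a.e., and therefore strongly in $L^2$. The only term of $\Omega$ that is not weakly continuous is $\int y^\top Ry$. It follows that
\[
\Omega(\xi,y,h,s)=\Omega(\xi^*,y^*,h^*,s^*)+\int_0^T(y-y^*)^\top PRP\,(y-y^*)\,\dd t+o(1).
\]
The integral is nonnegative by (H3). By \eqref{Om0}, $\Omega\le0$ at the limit, and (H6) gives $\xi^*=0$ and $y^*=0$.

We also have $h^*=0$. If $T$ is degenerate, this is part of (H6). If not, a single branch is used on a fixed interval ending at $T$. There the algebraic relations of \eqref{LIN} show that $y$ converges uniformly, so $h=y_T\to0$.

\emph{Step 4: the remaining limits vanish.} By (C4) and (C2), $s_k^*=0$ whenever $\kappa_k\ne0$, or $(i,k)\in\Sigma$ for some $i$. If $\kappa_k=0$, then $[\nuh]_k=0$ by (H4). In all cases \eqref{zetajump} shows that $\chi^*$ is continuous.

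Pass to the limit in \eqref{xichi}, \eqref{st1}, \eqref{transv} and in the entries $\varsigma_i$, $(i,k)\in\Sigma$. Note that, by \eqref{usc}, $\eta_{j,t}$ is eventually zero at each time inside stage $k$ at which $j\notin\cG_k$ or $g_j(\xh_t)<0$. We find that $(\chi^*,\eta^*,\beta^*)$ satisfies the relations in (H5). Hence $\chi^*=0$, $\beta^*=0$ and $\delta z_0^*=0$.

Now $\zeta\to0$ uniformly, and the constant components of $y$ tend to zero. Since $D\Lambda\,\delta z=o(1)$, Lemma~\ref{LemInv} shows that $y\to0$ uniformly, including at the ends of the stages. Therefore $[u]_ks_k\to0$. If $\kappa_k=0$, then $[u]_k$ stays away from zero by (H4) and \eqref{usc}, so $s_k^*=0$ in this case too. Thus $d^*=0$, which contradicts $|d|=1$.
\end{proof}

\subsection{The main result}

\begin{theorem}\label{ThConv}
Let the data be $C^2$, let \eqref{commute} hold, and let the extremal satisfy {\rm(H1)--(H6)}. For $\omega^0$ close enough to $\omh$, the algorithm \eqref{GN} is well defined and converges superlinearly to $\omh$. The errors $e_\iota:=|\omega^\iota-\omh|$ satisfy
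\begin{equation}\label{rate}
e_{\iota+1}\le c\,e_\iota\big(\varpi(e_\iota)+\mm(c\,e_\iota)\big).
\end{equation}
In particular, if the data are $C^{2,\alpha}$ and $\mm(\eps)=O(\eps^\gamma)$, with $\alpha,\gamma\in(0,1]$, the order is at least $1+\min(\alpha,\gamma)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{PropInj}, the matrix $\cD^\dagger:=(\cD^\top\cD)^{-1}\cD^\top$ exists and is bounded near $\omh$. Since $\cS(\omh)=0$,
\[
\omega^{\iota+1}-\omh=-\cD(\omega^\iota)^\dagger\big(\cS(\omega^\iota)-\cS(\omh)-\cD(\omega^\iota)(\omega^\iota-\omh)\big).
\]
Proposition~\ref{PropExp} gives \eqref{rate}. Since $\varpi$ and $\mm$ tend to zero, the iterates stay near $\omh$ and converge superlinearly.
\end{proof}

\begin{remark}\label{RemQuad}
Suppose that $m=r=1$, that the structural hypotheses of \cite{ABG} also hold, and that $\nuh$ vanishes on the contact set only at the junctions between $C$ and $S$ arcs. At such a junction, $\ddt g$ jumps by $B[\uh]\neq0$ and $\dot w$ jumps by $-R[\uh]\ne0$. So $g$ has a simple zero on the $S$ side, and $\nuh=w/B$ has a simple zero on the $C$ side. Hence $\mm(\eps)=O(\eps)$, and convergence is quadratic for $C^{2,1}$ data. For our method, the jump of the control at these junctions affects only the rate.
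\end{remark}

If there are few degenerate times, the domain of convergence survives perturbations, even those that create, merge or split constrained arcs. We state this for a shift of $\Phi$. Finitely many parameters in the data can be put in this form by treating them as constant states.

\begin{corollary}\label{CorUnif}
Under the hypotheses of Theorem~\ref{ThConv}, suppose that the degenerate times form a null set containing none of $\tauh_0,\dots,\tauh_N$. Then there is a ball centred at $\omh$ with the following property. If $\Phi$ is shifted by a constant and the new shooting function has a zero $\tilde\omega$ in the ball, then \eqref{GN} converges superlinearly to $\tilde\omega$ from every point of the ball, and each step at least halves the error.
\end{corollary}

\begin{proof}
The shift adds a constant to $\cS$ and leaves $\cD$ unchanged. Let $\omega$ and $\tilde\omega$ be within $3\varrho$ of $\omh$. For small $\varrho$, condition \eqref{ends} holds, because $\cJ$ is a singleton at the ends of the reference stages. The two curves also use the same branch wherever $\min_{j\in\cG_k}(\nuh_j-g_j(\xh))>c\varrho$. So the number $b$ in \eqref{Sexp} tends to zero with $\varrho$, uniformly in $\omega$ and $\tilde\omega$.

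As in the preceding proof, each step then halves the distance to $\tilde\omega$. If $\omega^0$ and $\tilde\omega$ are within $\varrho$ of $\omh$, the iterates stay within $3\varrho$ of it. Finally, $b\to0$ as $\omega\to\tilde\omega$, by \eqref{usc} and dominated convergence.
\end{proof}

\section{Application to regulator problems}\label{SecEx}

\subsection{Convex problems}
Consider linear dynamics $\dot x=\mathsf Ax+\mathsf Bu$ with $\mathsf B$ injective, $x_0$ fixed and $x_T$ free. Let the cost be $\int_0^TL(x_t)\dd t+\phi_0(x_T)$, where $L''$ is positive definite, and let $\phi_0$ and the $g_j$ be convex. One extra state puts this in the form \eqref{P}.

\begin{proposition}\label{PropConvex}
For such a problem, {\rm(H1)} and {\rm(H2)} imply {\rm(H3)} and {\rm(H5)}. They also imply {\rm(H6)}, provided that $T$ is not degenerate or $\phi_0''$ is positive definite.
\end{proposition}

\begin{proof}
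We have $K=0$ and $R=\mathsf B^\top(L''+\sum_j\nuh_jg_j'')\mathsf B$, which gives (H3). Remark~\ref{RemCQ} gives (H5).

We claim that $\kappa_k\ge0$. Let $u^-$ and $u^+$ be cluster points of the means of $\uh$ over shrinking intervals to the left and to the right of $\tauh_k$. Then
\[
-\kappa_k=\dot\sigma^-(u^+-u^-)+\nuh^-B(u^+-u^-).
\]
If $\nuh_j^->0$, then $g_j'(f_0+fu^-)=0\ge g_j'(f_0+fu^+)$. So the second term is nonpositive. In the first term, only indices $i\notin I_k$ with $\sigma_i=0$ at $\tauh_k$ contribute. If $\bar u_i^k$ is the upper bound, then $\sigma_i\le0$ to the left of $\tauh_k$, so $\dot\sigma_i^-\ge0$, while $u_i^+\le u_i^-$. The lower bound is symmetric, and the claim follows.

Here $\Theta=\delta x^\top W\delta x$ with $\delta x=\xi+fy$, so all the terms of $\Omega$ are nonnegative. If $\Omega\le0$, the components of $\delta x$ other than the extra state vanish a.e. Then $\dot\xi=A\delta x=0$, whence $\xi=0$ and $y=0$. If $\phi_0''$ is positive definite, we also get $h=0$.
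\end{proof}

The regulator of \cite[Section 5]{ABG} is
\begin{gather*}
\min\ \tfrac12\int_0^5(x_1^2+x_2^2)\,\dd t+\tfrac12x_{1,5}^2;\\
\dot x_1=x_2,\qquad\dot x_2=u\in[-1,1],\qquad x_2\ge-0.2,\qquad x_0=(0,1).
\end{gather*}
Its solution is of type $B_-CS$, with junctions at $1.2$ and $2.6$. We use only two stages, $[0,1.2]$ and $[1.2,5]$. On the second one, with the costate of the extra state equal to $1$,
\[
\Lambda=\max(-p_1,-0.2)-x_2 .
\]
The single equation $x_2=\max(-p_1,-0.2)$ thus describes both arcs.

On the $C$ arc, $\nuh_t=\int_t^{2.6}\xh_1\ge0.2\,(2.6-t)$. On the $S$ arc, $-g(\xh_t)=0.2\,(1-e^{2.6-t})$. Hence $\kappa_1=\nuh_{1.2}>0$, the time $T$ is not degenerate, and $\mm(\eps)=O(\eps)$. By Proposition~\ref{PropConvex} and Theorem~\ref{ThConv}, the algorithm converges locally quadratically, without the exit time $2.6$ among its unknowns.

In this example $\Omega$ does not depend on $h$: the endpoint term, printed as $h^2$ in \cite{ABG}, is $\xi_{1,5}^2$. This is why (H6) asks for positivity in $h$ only when $T$ is degenerate.

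\subsection{Arbitrary contact sets and sharpness of the rate}
Let $T=2\pi$. Let $\psi,\lambda\ge0$ be smooth functions with $\psi\lambda=0$, and let $\phi_0'(0)=0$ and $\phi_0''(0)=1$. Consider
\begin{equation}\label{Ex}
\begin{gathered}
\min\ x_{4,T}+\tfrac12x_{2,T}^2+\phi_0(x_{3,T});\qquad x_0=0,\qquad x_2\le\psi(x_1),\\
\dot x_1=1,\quad\dot x_2=u\in[-1,1],\quad\dot x_3=x_2\sin x_1,\quad\dot x_4=\tfrac12x_2^2-\lambda(x_1)x_2 .
\end{gathered}
\end{equation}
The control $\uh=0$ is extremal, with $\hat p=(0,0,0,1)$ and $\nuh=\lambda$. There is one stage, $B=R=1$, and on $\cP$ we have $\Omega=h^2+\xi_{3,T}^2+\int_0^Ty^2$. So (H1)--(H6) hold. The contact set is $\psi^{-1}(0)$, which can be \emph{any} closed subset of $[0,T]$. The set $\{\nuh>0\}$ can be any open set contained in it.

We write $a\asymp a'$ when $a/a'$ lies between two positive constants.

\begin{proposition}\label{PropSharp}
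Let $\lambda=0$ in \eqref{Ex}. In each of the following cases, there are starting points arbitrarily close to $\omh$ for which all errors are nonzero and behave as stated.
\begin{itemize}
\item[(i)] If $\phi_0(x)=\frac12x^2$ and $\psi(t)=\cos^{q}t$ with $q\ge2$ even, then $\mm(\eps)\asymp\eps^{1/q}$ and $e_{\iota+1}\asymp e_\iota^{1+1/q}$.
\item[(ii)] If $\phi_0(x)=\frac12x^2$ and $\psi(t)=\exp(-1/|\cos t|)$, then the data are $C^\infty$ and $e_{\iota+1}\asymp e_\iota/\log^2e_\iota$.
\item[(iii)] If $\phi_0(x)=\frac12x^2+\frac1{2+\alpha}|x|^{2+\alpha}$ with $0<\alpha\le1$, and $\psi=1$, then the data are $C^{2,\alpha}$ and $e_{\iota+1}\asymp e_\iota^{1+\alpha}$.
\end{itemize}
\end{proposition}

\begin{proof}
Consider the affine line $\omega(a)$ given by $x_0=0$ and $p_0=-\Psi=(0,0,-a,1)$, so that $\omega(0)=\omh$. Along the corresponding curve, $w=a\sin t-x_2$ and $\Lambda=0$. Therefore
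\begin{gather*}
x_2=\min(a\sin t,\psi),\qquad\nu=(a\sin t-\psi)_+,\\
p_1=a\,x_2\sin t-\tfrac12x_2^2,\qquad p_2=0 .
\end{gather*}
All entries of $\cS(\omega(a))$ vanish except the final condition on $p_3$, which equals $-\varphi(a)$, where
\[
\varphi(a):=a+\phi_0'(x_{3,T}),\qquad x_{3,T}=\int_0^Tx_2\sin t\,\dd t .
\]
In the direction of the line, the solution of \eqref{LIN} has
\[
\delta x_2=\mathbf 1_{\nu=0}\sin t,\qquad\eta=\mathbf 1_{\nu>0}\sin t,\qquad\delta p_1=x_2\sin t,\qquad\delta p_2=0 .
\]
So the image of this direction under $\cD(\omega(a))$ has its only nonzero entry in the same position. That entry is $-\varphi_1(a)$, where
\[
\varphi_1(a):=1+\phi_0''(x_{3,T})\int_{\{\nu=0\}}\sin^2t\,\dd t\asymp1 .
\]
Since $\cD$ is injective, the iteration stays on the line and maps $a$ to $a^+=a-\varphi(a)/\varphi_1(a)$.

In cases (i) and (ii), $a\varphi_1-\varphi=-\int_{\{\nu>0\}}\psi\sin t\,\dd t$. As $\psi$ has period $\pi$,
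\[
|a^+|\asymp\int_0^\pi\mathbf 1_{\psi(t)<|a|\sin t}\ \psi(t)\sin t\,\dd t .
\]
For small $a$, the set of integration lies between $\{\psi<|a|/2\}$ and $\{\psi<|a|\}$. Taking $\cos t$ as the variable, we get $|a^+|\asymp|a|^{1+1/q}$ in case (i), and $|a^+|\asymp|a|/\log^2|a|$ in case (ii). The value of $\mm$ in (i) is immediate from \eqref{defm}.

In case (iii), $\nu=0$ and $\varphi(a)=(1+\pi)a+\pi^{1+\alpha}a|a|^\alpha$. Hence $a^+=\alpha\pi^{1+\alpha}a|a|^\alpha/\varphi_1(a)$.
\end{proof}

In case (iii) there is a single $S$ arc, and \eqref{GN} is the algorithm of \cite{ABG}. The quadratic rate stated there should therefore be read with Lipschitz second derivatives, as assumed in \cite{ABM}.

\section{Conclusion}

For first order state constraints and commuting control fields, hypotheses (H1)--(H3) make the singular and constrained arcs of a stage parts of one flow, even for $C^2$ data. A shooting method then needs to know only the stages. Under (H1)--(H6) it converges superlinearly, at a rate governed by the smoothness of the data and by the function $\mm$.

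The sequence of stages must still be supplied. Their ends include the junctions of the bang arcs and the times at which the density $\nuh$ jumps. We have assumed exact integration of the differential systems, and we have not treated noncommuting control fields or atoms of the multiplier inside $(0,T)$.

\end{document}
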